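# The Optimal Factor for Batch k-means Experts on a Sliding Window Is Θ(min{k, √W})

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the online clustering framework of Choromanska and Monteleoni, an expert reclusters the last $W$ points of a stream and pays the squared distance from the newest point to its closest center. They proved that a $b$-approximate expert pays at most $bW$ times the optimal $k$-means cost of the whole stream. We determine how far a good choice of expert can reduce this factor. We consider experts that see the window as an unordered multiset and return at most $k$ centers, with $W\ge 3k$.

Among randomized experts that are $b$-approximate in expectation, the optimal factor is $\Theta(\min\{k,\max\{W/b,\sqrt W\}\})$. With no constraint on $b$ it is $\Theta(\min\{k,\sqrt W\})$, and this is attained in polynomial time. The lower bound holds on the line. In dimension at least $n$, it holds for any $n$ experts simultaneously on one stream. Deterministic experts can be much weaker: each has factor $\Omega(k)$, which is $\Omega(W)$ when $k=\lfloor W/3\rfloor$.

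## 1 Introduction

A simple way to cluster a data stream is to keep its most recent points and run a batch algorithm on them whenever a new point arrives. The batch algorithm controls the total cost of the window. The user, however, is charged for the newest point, which may be the one served worst.

Choromanska and Monteleoni [6] showed that the resulting loss is bounded on every stream. Their Online Clustering with Experts (OCE) algorithms track the best of several batch algorithms, and each batch algorithm loses at most its approximation factor times the window length. We ask what the *best possible* batch experts would give in this framework.

### 1.1 The k-means objective and the window factor

For a finite multiset $S\subset\mathbb R^d$ and a set of centers $C$, let

$$\Phi_S(C)=\sum_{x\in S}\operatorname{dist}(x,C)^2,\qquad OPT_S=\min_{|C|\le k}\Phi_S(C).$$

Throughout, $k\ge2$ and the window length is $W\ge 3k$.

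**Definition 1.** A *batch expert* is a measurable, possibly randomized, map $a$ from multisets of at most $W$ points to nonempty sets of at most $k$ centers. It is *$b$-approximate* if $\mathbb E\,\Phi_S(a(S))\le b\cdot OPT_S$ for all such $S$. The value $b=\infty$ imposes no condition.

Put

$$\Psi=\min\{k,\ \max\{W/b,\sqrt W\}\}.$$

We prove three results about the ratio of an expert's cumulative loss to the optimal cost of the stream.

- For any $n$ batch experts that are $b$-approximate, in dimension $d\ge n$, there is a stream on which all of them have ratio $\Omega(\Psi)$ (Theorem 1). No limit is placed on their running time.
- For any $n\le k$ deterministic batch experts with finite $b$, there is a stream on the line on which all of them have ratio at least $\lfloor k/n\rfloor/13$ (Theorem 2).
- For every $b\ge1$, some $b$-approximate batch expert has expected ratio $O(\Psi)$ on all streams, in every dimension. It runs in polynomial time once $b$ exceeds an absolute constant (Theorem 3).

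Thus the best bound in terms of $W$ alone has order $\sqrt W$ for a randomized expert and order $W$ for a deterministic one. Batch accuracy also has an online price. When $k=\lfloor W/3\rfloor$ and $b\le\sqrt W$, the optimal factor is $\Theta(W/b)$, which decreases with $b$, while the bound $bW$ increases.

### 1.2 Related work

The closest result is the bound $bW$ of [6, Lemma 5]. We know of no published lower bound that covers all experts in this model, nor of an upper bound that is $o(W)$ uniformly in $k$.

Most later work on cumulative clustering loss follows Dasgupta's model [9], in which centers are announced before the point arrives [7, 3, 11]. Bhattacharjee et al. [3] exhibit one streaming approximation algorithm that loses a factor $\Omega(k)$ there. Lower bounds in that model exploit the fact that the next point is unseen, whereas our experts have it in their input. Sliding-window coresets [18] address another question, that of approximating the cost of the current window in small space.

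Several tools come from elsewhere. Theorem 1 uses a Borsuk–Ulam type theorem from the theory of convex equipartitions [4, 14]. Theorem 2 adapts the Simmons–Su method for fair division [16]. In the upper bound, deleting centers along a two-colored forest is a device from $k$-median rounding [5]. A dichotomy between removable and well-separated centers appears in consistent clustering [10]. The estimate $\sqrt{\lambda/m}$ in Lemma 5 is the usual sensitivity bound [17], whose online form is studied in [8]. The hierarchy in Lemma 6 is in the spirit of cover trees [2].

## 2 Online k-means approximation

Let $x_1,x_2,\dots$ be a stream, fixed in advance. The window at time $t$ is the multiset $S_t$ of points indexed by $I_t=\{\max(1,t-W+1),\dots,t\}$. An expert is run on each window with fresh randomness. Its cumulative loss is

$$L_T(a)=\sum_{t\le T}\operatorname{dist}(x_t,a(S_t))^2 .$$

Write $OPT_T$ for the optimal $k$-means cost of $x_1,\dots,x_T$.

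**Definition 2.** An expert *has factor* $\kappa$ if $\mathbb E L_T(a)\le\kappa\, OPT_T+o(T)$ on every bounded stream.

Our upper bounds need no additive term. In our lower bounds $OPT_T$ grows linearly, so such a term does not help.

The losses in [6] are ours divided by $4R^2$, where $R$ bounds the norms of all points and centers. In our units, Theorem 2 of [6] says that the Static-Expert variant of OCE, run with experts $a_1,\dots,a_n$, satisfies

$$L_T(\mathrm{OCE})\le\min_e L_T(a_e)+8R^2\log n. \tag{1}$$

We study the first term on the right. When $n=1$ it equals the loss of OCE. When $n>1$, OCE averages the experts' centers and could do better than each expert. Our lower bounds then limit what can be deduced from (1).

Definition 1 includes exact solvers and $k$-means++ [1]. It excludes algorithms that return more than $k$ centers or use the arrival order. Some restriction on order is needed, since an unconstrained expert that could identify $x_t$ would simply output it.

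## 3 A randomized batch expert

### 3.1 Preliminaries

We use three published results.

**Equipartition theorem** [4, 14]. Let $p$ be prime and $d\ge2$. Let $f_1,\dots,f_{d-1}$ be continuous maps from the space of $p$-tuples of distinct points of $\mathbb R^d$ to $\mathbb R^p$, each commuting with permutations of the $p$ indices. Then there is a tuple at which each $f_e$ has all its coordinates equal.

**Sperner's lemma** (see [16]). Label each vertex of a triangulated simplex by the index of one of its positive barycentric coordinates. Then some cell carries all labels.

**Maximal inequality** [12]. For nonnegative $u_1,\dots,u_N$,

$$\sum_j\Big(\max_{i\le j}\frac{u_i+\dots+u_j}{j-i+1}\Big)^2\le4\sum_j u_j^2 .$$

We also use the following *deletion rule*. Suppose at least $2h$ entries of a list of points have another entry within distance $r$. Join entries at distance at most $r$, and two-color a spanning forest of this graph. One color contains at least $h$ non-isolated entries. Choose $h$ of them and call them *spare*. Every spare entry is within distance $r$ of an entry that is not spare.

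### 3.2 Algorithm

Algorithm 1 starts from a deterministic $\beta$-approximate batch expert $B$. It gives each badly served point its own center, and makes room by deleting spare centers at random. The deletion ignores how many points a center serves.

**Algorithm 1** `Swap`

*Input:* a multiset $S$, sorted lexicographically, and an integer $h\ge1$. Ties are broken by fixed rules.

1. Run $B$, let $F=\Phi_S(B(S))$, and assign each point to a closest center. Discard unused centers.
2. If $k<8h$, call the resulting clusters *cells*, return their centroids, and stop.
3. Repeat a center as needed to obtain a list of exactly $k$ entries. Let $r$ be the $2h$-th smallest of their $k$ nearest-neighbor distances. Choose $h$ spare entries by the deletion rule.
4. Set $\theta=\max\{r/20,\sqrt{F/h}\}$. A point farther than $\theta$ from its center is an *outlier*. Let $q$ be the number of outliers, counted with multiplicity.
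5. Make each outlier a cell by itself. The remaining points assigned to each entry, if any, form a cell. Move that entry to the centroid of its cell.
6. Delete a uniformly random set of $q$ spare entries. Return the other entries together with the outliers.

Step 6 is possible because $q\theta^2\le F$. This gives $q\le h$ when $F>0$, and there are no outliers when $F=0$.

**Running time analysis.** Apart from sorting and the call to $B$, the algorithm uses $O(dkW)$ operations.

## 4 Performance guarantees

We prove the lower bounds first and then analyze Algorithm 1. We make no attempt to obtain good constants.

The hard streams are built in *rounds* of $W$ consecutive *slots*. After the first round, the window consists of the most recent value of each slot. A slot that repeats its previous value therefore charges the expert without changing its input.

### 4.1 A lower bound for all batch experts

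The construction shows the expert two rare locations, one of which it must serve badly or else incur a large batch cost. One location is always rare. The other is rare only momentarily and holds the newest point. The multiset does not reveal which is which.

Fix a prime $p$ and an integer $m\ge1$ with

$$2p\le k,\qquad 6pm\le W. \tag{2}$$

Let $\Lambda=\sqrt m+2$ and let $u$ be a unit vector. A tuple $y=(y_1,\dots,y_p)$ with pairwise distances at least $\Lambda-1$ defines $k+1$ *locations*:

- the *anchors* $y_j$ and the *sites* $y_j+u$, for $1\le j\le p$;
- the *fillers* $(\max_j\|y_j\|+l\Lambda)u$, for $1\le l\le k+1-2p$.

An anchor and its site are at distance 1. All other pairs of locations are at distance at least $\sqrt m$.

For $i\ne j$, let $S_{ij}(y)$ contain sites $i$ and $j$ once each, every other site and every anchor $m$ times, and every filler once. Add copies of the first filler to reach size $W$. Note that $S_{ij}(y)=S_{ji}(y)$.

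**Lemma 1.** *The optimal cost of $S_{ij}(y)$ is at most 1. For any set $C$ of at most $k$ centers, either one of the sites $i,j$ is at distance at least $1/2$ from $C$, or $\Phi_{S_{ij}(y)}(C)\ge m/4$.*

*Proof.* Using all locations except site $i$ as centers costs 1. For the second claim, two of the $k+1$ locations share a closest center in $C$. If they are at distance at least $\sqrt m$, one of them costs at least $m/4$. Otherwise they are an anchor and its site, and one is at distance at least $1/2$ from $C$. That location is site $i$, site $j$, or a location of multiplicity $m$. □

To handle discontinuous experts we perturb the locations. Let $\eta=1/(4W)$, and let $\xi_1,\dots,\xi_p$ be independent and uniform in the ball of radius $\eta$ about the origin. For $y$ with pairwise distances at least $\Lambda$, run expert $a_e$ on $S_{ij}(y+\xi)$. Define two probabilities, over both $\xi$ and the expert's randomness:

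- $Q_e(i,j)$ is the probability that the perturbed site $j$ is at distance at least $1/2$ from the output;
- $P_e(i,j)$ is the probability that the output has cost at least $m/4$.

The *score* of index $i$ for expert $e$ is

$$s_e(i;y)=\sum_{j\ne i}\Big(Q_e(i,j)+\tfrac12P_e(i,j)\Big).$$

**Lemma 2.** *If $d\ge n$, there are $y$ and $i$ such that $s_e(i;y)\ge(p-1)/2$ for all $e=1,\dots,n$.*

*Proof.* Since $S_{ij}=S_{ji}$, we have $P_e(i,j)=P_e(j,i)$, and Lemma 1 gives $Q_e(i,j)+Q_e(j,i)+P_e(i,j)\ge1$. Summing over unordered pairs,

$$\frac1p\sum_i s_e(i;y)\ge\frac{p-1}2\qquad\text{for all }e,y. \tag{3}$$

Each score is the convolution of a bounded measurable function with the density of $\xi$, so it is continuous in $y$. Permuting the points of $y$ permutes the scores in the same way, because the experts receive multisets. Extend the scores to all tuples of distinct points by first scaling the tuple about the origin so that its minimum distance is $\Lambda$. Both properties are preserved.

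If $n\ge2$, the equipartition theorem gives a $y$ at which $s_e(i;y)$ is independent of $i$ for every $e\le n-1$. If $n=1$, take any $y$. Choose $i$ to maximize $s_n(i;y)$ and apply (3). □

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le b\le\infty$, and let $a_1,\dots,a_n$ be $b$-approximate batch experts in $\mathbb R^d$, where $d\ge n$. There is a bounded stream with $OPT_T=\Omega(T)$ on which, almost surely,*

$$\liminf_{T\to\infty}\frac{\min_e L_T(a_e)}{OPT_T}\ge c\,\Psi .$$

*The same bound holds with the numerator replaced by its expectation.*

*Proof.* Set $m=\lceil\min\{8b,\sqrt W\}\rceil$ and $p_0=\min\{k/2,W/(6m)\}$. Since $m\le9\min\{b,\sqrt W\}$, we have $p_0\ge\Psi/54$.

If $p_0<2$, then $\Psi<108$. Repeat forever a list $S$ of $W$ points containing $k+1$ distinct values. Each expert's losses in the rounds after the first are i.i.d. with mean at least $OPT_S$. The limiting ratio is therefore at least 1, which suffices.

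Otherwise let $p$ be the largest prime not exceeding $p_0$. Then (2) holds, and Bertrand's postulate gives $p-1\ge p_0/4$. Take $y$ and $i$ from Lemma 2.

*The stream.* It consists of independent *epochs* of four rounds. Each epoch draws a fresh $\xi$ and uses the locations of $y+\xi$.

In rounds 1 and 2, each index $j$ has a consecutive stretch of $m-1$ *early* slots, one *probe* slot, and $m-1$ *late* slots, in that order. The probe always holds site $j$. For $j\ne i$, the other slots of the stretch are filled as follows.

| | early slots | late slots |
|---|---|---|
| round 1 | site $j$ | first filler |
| round 2 | first filler | site $j$ |

The early and late slots of index $i$ hold the first filler in both rounds. Each anchor has $m$ fixed slots and each filler has one. This uses at most $3pm+k\le W$ slots. The rest hold the first filler.

Rounds 3 and 4 both list $S_{iJ}(y+\xi)$ in the same order, where $J\ne i$ is drawn uniformly and independently.

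*The optimal cost.* Use as centers the $k$ unperturbed locations other than site $i$. Every location moves by at most $\eta$ under the perturbation, and site $i$ occurs once per round. A round thus costs at most $(1+\eta)^2+W\eta^2\le2$, and an epoch at most 8. Conversely, each round contains $k+1$ points at mutual distance at least 1, so it costs at least $1/2$ for any $k$ centers. Hence $OPT_T=\Omega(T)$.

*The experts' losses.* Consider the probe of $j\ne i$ in round 2. The early slots of $j$ have been updated and its late slots have not, so site $j$ occurs once in the window. Site $i$ also occurs once. Every other stretch is entirely from round 1 or entirely from round 2, so its site occurs $m$ times. The window is therefore $S_{ij}(y+\xi)$, and the newest point is site $j$.

Throughout round 4 the window is $S_{iJ}(y+\xi)$, and each of its points is charged once. The expected loss in that round equals the expected batch cost. The expected loss of $a_e$ in rounds 2 and 4 together is thus at least

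$$\frac14\sum_{j\ne i}Q_e(i,j)+\frac{m}{4(p-1)}\sum_{j\ne i}P_e(i,j). \tag{4}$$

If $m\ge\sqrt W$, then $m\ge p$, and (4) is at least $s_e(i;y)/4\ge(p-1)/8$. Otherwise $m\ge8b$. Lemma 1 and Markov's inequality then give $P_e(i,j)\le1/2$, so $\sum_{j\ne i}Q_e(i,j)\ge(p-1)/4$. In both cases (4) is at least $(p-1)/16$.

The losses in rounds 2 and 4 are nonnegative and i.i.d. across epochs. By the strong law of large numbers, almost surely every expert has lower limiting ratio at least

$$(p-1)/128\ge\Psi/27648 .$$

By Fubini's theorem, some fixed realization of the stream has this property almost surely over the experts' randomness. Fatou's lemma gives the claim in expectation. □

### 4.2 A lower bound for deterministic experts

The construction above spends many slots on making common locations rare. Against deterministic experts, a small movement of one point per location is enough.

**Theorem 2.** *Let $a_1,\dots,a_n$, with $n\le k$, be deterministic batch experts on the line that are $b$-approximate for some finite $b$. There is a stream of period $2W$, with $OPT_T=\Omega(T)$, on which*

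$$\liminf_{T\to\infty}\frac{\min_e L_T(a_e)}{OPT_T}\ge\frac{\lfloor k/n\rfloor}{13}.$$

*Proof.* Let $N$ be a large integer, and consider the simplex

$$0=y_0\le y_1\le\dots\le y_{k-1}\le y_k=N.$$

Its barycentric coordinates are proportional to the gaps $g_i(y)=y_i-y_{i-1}$. Use Kuhn's triangulation [15]. Its cells are chains of integer points $v^0,\dots,v^{k-1}$, where $v^j$ is obtained from $v^{j-1}$ by adding 1 to coordinate $\pi(j)$, for a permutation $\pi$ of $\{1,\dots,k-1\}$.

For a vertex $y$, let $S(y)$ consist of the points $y_i-1,y_i,y_i+1$ for $1\le i<k$, one copy of $N$, and $W-3k+2$ copies of 0. The *owner* of $y$ is the expert numbered $1+((\sum_{i<k}y_i\bmod k)\bmod n)$. The coordinate sums in a cell are $k$ consecutive integers, so every expert owns at least $\lfloor k/n\rfloor$ vertices of every cell.

*Labels.* If all gaps of $y$ are positive, let $C$ be its owner's output on $S(y)$. Two consecutive points among $y_0,\dots,y_k$ share a closest center. We may therefore label $y$ with an index $i$ such that

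$$\operatorname{dist}(y_{i-1},C)+\operatorname{dist}(y_i,C)\ge g_i(y). \tag{5}$$

If some gap is zero, choose a label $i$ with $g_i(y)=0<g_{i+1}(y)$, reading indices cyclically. Adding 1 cyclically to all labels gives a labeling to which Sperner's lemma applies. Hence some cell $v^0,\dots,v^{k-1}$ carries all $k$ labels.

*The cell is far from the boundary.* Write $v=v^0$ and $\gamma=\min_i g_i(v)$. Throughout the cell, each gap differs by at most 1 from its value at $v$. Form $k$ centers from the list $v_0,\dots,v_k$ by removing the right endpoint of a smallest gap. Their cost on any $S(v^j)$ is at most

$$U=3(\gamma+2)^2+12k.$$

Some gap of $v$ has length at least $N/k$. At the vertex labeled by its index, that gap is at least $N/k-1>0$, so the label was assigned by (5). The owner's cost there is at least $(N/k-1)^2/2$ and at most $bU$. Consequently $\gamma\to\infty$ as $N\to\infty$. For large $N$, all vertices of the cell are thus labeled by (5).

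*The stream.* Give gap $i$ two probe slots with fixed values. They are $v_{i-1}+1$ and $v_i$, except that the first is 0 when $i=1$. Give each coordinate $1\le i<k$ a *moving* slot, which holds $v_i-1$ in odd rounds and $v_i+2$ in even rounds.

A round begins with the probes for the label of $v^0$. For $j=1,\dots,k-1$, it continues with moving slot $\pi(j)$, followed by the probes for the label of $v^j$. It ends with $W-3k+1$ zeros.

An odd round lists $S(v^0)$. In the next round, moving slot $\pi(j)$ changes the window from $S(v^{j-1})$ to $S(v^j)$. Both probes for the label $i$ of $v^j$ are therefore charged against the window $S(v^j)$. They lie within 1 of $v^j_{i-1}$ and $v^j_i$ respectively. By (5), their distances to the owner's centers sum to at least $\gamma-3$, so the owner pays at least $(\gamma-3)^2/2$.

In each period, every expert pays at least $\lfloor k/n\rfloor(\gamma-3)^2/2$, while the fixed centers above pay at most $2U$. The quotient tends to $\lfloor k/n\rfloor/12$ as $N\to\infty$, so a large $N$ gives the claim. Each period contains more than $k$ distinct points, so $OPT_T=\Omega(T)$. □

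The proof uses the approximation guarantee only on multisets of exactly $W$ points. An expert with factor $\kappa$ is $\kappa$-approximate on these, as one sees by repeating such a multiset forever. Hence no deterministic batch expert on the line has factor below $k/13$.

### 4.3 Approximation guarantees

We now analyze Algorithm 1. Let $M$ be the set of centroids of its cells. A centroid minimizes the cost of its cell, so the squared distances from the points to their own centroids sum to at most $F$. When $k<8h$, the output is $M$. Otherwise, the next lemma bounds the effect of the random deletion.

**Lemma 3.** *If $k\ge8h$, every cell has diameter at most $2\theta$. For every $x\in S$, the output $C$ satisfies*

$$\mathbb E\operatorname{dist}(x,C)^2\le\operatorname{dist}(x,M)^2+576F/h .$$

*Proof.* Every cell lies in a ball of radius $\theta$, and Step 5 moves each entry by at most $\theta$. Fix a centroid closest to $x$. It is within $2\theta$ of $x$, and it is deleted with probability at most $q/h$. In that event, a retained entry lies within $r+2\theta\le22\theta$ of it. The contribution of this event is at most $(q/h)(24\theta)^2\le576F/h$. □

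Fix $T$ and an optimal set $Z$ of $k$ distinct centers for $x_1,\dots,x_T$, adding unused centers if necessary. Let $z_s\in Z$ be closest to $x_s$, and put

$$e_s=\|x_s-z_s\|,\qquad V_t=\sum_{s\in I_t}e_s^2 .$$

Write $F_t$ and $M_t$ for $F$ and $M$ at time $t$. Each point belongs to at most $W$ windows, so

$$F_t\le\beta V_t,\qquad\sum_{t\le T}V_t\le W\cdot OPT_T. \tag{6}$$

We partition $Z$ into *classes*. If $k<8h$, there is one class, $Y=Z$. Otherwise, let $\rho$ be the $8h$-th smallest nearest-neighbor distance in $Z$. The centers with nearest-neighbor distance less than $\rho$ form one class $Y$, and every other center is a class by itself. Centers in different classes are then at distance at least $\rho$. In both cases $|Y|\le\min\{k,8h\}$, and $Y$ is empty or has at least two elements.

A cell is *mixed* if the centers $z_s$ of its points belong to more than one class. Time $t$ is *clean* if every point $x_s$ in a mixed cell is within $e_s$ of that cell's centroid. All times are clean when $k<8h$.

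**Lemma 4.** *If $t$ is not clean, then $\operatorname{dist}(x_t,M_t)^2\le4\beta V_t/h$.*

*Proof.* Let $\delta=\sqrt{\beta V_t/h}$. The deletion rule gives $Z'\subset Z$ of size $k-4h$ such that all of $Z$ is within $\rho$ of $Z'$.

At most $h$ window points have $e_s>\delta$, and at most $h$ are farther than $\delta$ from their center in Step 1. Each distinct center in Step 3 has a point assigned to it. Thus all but at most $2h$ of these distinct centers are within $\rho+2\delta$ of $Z'$. The $k$ entries can therefore be split into at most $k-2h$ sets of diameter at most $2\rho+4\delta$. At least $2h$ entries share their set with another entry, so

$$r\le2\rho+4\delta,\qquad\theta\le\max\{(2\rho+4\delta)/20,\ \delta\}.$$

If $\rho<8\delta$, then $\theta\le\delta$, and the claim follows from the diameter bound in Lemma 3.

If $\rho\ge8\delta$, then $\theta\le\rho/8$, and all cells have diameter at most $\rho/4$. For $x_s$ in a mixed cell, choose $x_{s'}$ in that cell with $z_{s'}$ in another class. Since $e_{s'}\le e_s+\rho/4$,

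$$\rho\le\|z_s-z_{s'}\|\le e_s+\rho/4+e_{s'}\le2e_s+\rho/2 .$$

So $e_s\ge\rho/4$, and $t$ is clean. □

For nonempty $A\subseteq Z$ contained in a class $K$, let $D(A)$ be the distance between $A$ and $K\setminus A$, with $D(K)=\infty$. When $z_t\in A$, let $e_A^*(t)$ be the maximum, over $t'\le t$, of the average of $e_s$ on $\{s\in[t',t]:z_s\in A\}$. The maximal inequality gives

$$\sum_{t\le T:\,z_t\in A}e_A^*(t)^2\le4\sum_{s\le T:\,z_s\in A}e_s^2. \tag{7}$$

**Lemma 5.** *Let $t$ be clean and $\lambda\ge\beta V_t$. Let $A$ be a subset of a class, with $z_t\in A$. Put $G=\{s\in I_t:z_s\in A\}$ and $m=|G|$. Then*

$$\operatorname{dist}(x_t,M_t)\le\operatorname{diam}A+3e_A^*(t)+\min\Big\{\sqrt{\frac\lambda m},\ \frac{4\lambda}{mD(A)}\Big\}.$$

*Proof.* Regard cells as sets of indices. For a cell $P$ with centroid $\mu_P$, put $f_s=\|x_s-\mu_P\|$ for $s\in P$, and

$$v_P=\sum_{s\in P\cap G}(x_s-\mu_P)=-\sum_{s\in P\setminus G}(x_s-\mu_P).$$

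The triangle inequality gives

$$|P\cap G|\,\|\mu_P-x_t\|\le\sum_{s\in P\cap G}(e_s+\operatorname{diam}A+e_t)+\|v_P\| .$$

For a mixed cell, cleanness gives $\|v_P\|\le\sum_{s\in P\cap G}e_s$. Both $e_t$ and the average of $e_s$ over $G$ are at most $e^*_A(t)$. Summing over cells and dividing by $m$ yields

$$\operatorname{dist}(x_t,M_t)\le\operatorname{diam}A+3e_A^*(t)+\frac1m{\sum}'\|v_P\|,$$

where $\sum'$ ranges over the unmixed cells that meet $G$.

We bound this sum in two ways. First, $\sum_{s\in I_t}f_s^2\le\lambda$, so the sum is at most $\sum_{s\in G}f_s\le\sqrt{m\lambda}$.

Second, write $D=D(A)$. If $D=\infty$, each such cell lies inside $G$, and $v_P=0$. Otherwise, for $s\in P\cap G$ and $s'\in P\setminus G$,

$$D\le\|z_s-z_{s'}\|\le(e_s+f_s)+(e_{s'}+f_{s'}).$$

Hence $e_s+f_s\ge D/2$ holds throughout $P\cap G$ or throughout $P\setminus G$. The corresponding expression for $v_P$ gives

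$$\|v_P\|\le\frac2D\sum_{s\in P}f_s(e_s+f_s).$$

By Cauchy–Schwarz, these bounds sum to at most $4\lambda/D$. □

When $Y$ is nonempty, we choose $A$ from a hierarchy of partitions $\Pi_i$ of $Y$, indexed by $i\in\mathbb Z$. For very negative $i$, all groups are singletons. Obtain $\Pi_i$ from $\Pi_{i-1}$ by repeatedly merging two groups whose union has diameter at most $2^i$, until no such pair remains. Groups in $\Pi_i$ have diameter at most $2^i$, and fewer than $2|Y|$ distinct groups occur in total. For $A\in\Pi_i$, define

$$w(A,i)=\min\{1,2^i/D(A)\}.$$

**Lemma 6.** $\displaystyle\sum_i\sum_{A\in\Pi_i}w(A,i)\le16|Y|$.

*Proof.* Fix $i$ and $j\ge1$. Call $A\in\Pi_i$ *close* if $D(A)\le2^{i+j}$, and choose for each close group a neighbor in $\Pi_i$ at distance $D(A)$. Say that a group of $\Pi_i$ *survives* if it belongs to $\Pi_{i+j+2}$. At most $2(|\Pi_i|-|\Pi_{i+j+2}|)$ groups fail to survive.

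The neighbor of a close survivor cannot survive, and two close survivors cannot have the same neighbor. Either event would give two groups of $\Pi_{i+j+2}$ whose union has diameter at most $3\cdot2^i+2\cdot2^{i+j}\le2^{i+j+2}$. Thus at most $4(|\Pi_i|-|\Pi_{i+j+2}|)$ groups are close. The sum of this bound over $i$ telescopes to at most $4(j+2)|Y|$.

Finally, $w(A,i)\le\sum_{j\ge1}2^{-j}\,\mathbf 1[D(A)\le2^{i+j}]$, and $\sum_{j\ge1}2^{-j}(j+2)=4$. □

**Lemma 7.** $\displaystyle\sum_{t\le T\text{ clean}}\operatorname{dist}(x_t,M_t)^2\le6600\,\beta\min\{k,8h\}\,OPT_T$.

*Proof.* If $z_t\notin Y$, Lemma 5 with $A=\{z_t\}$ bounds the distance by $3e_A^*(t)$. By (7), these times contribute at most $36\,OPT_T$.

For the other times, divide $1,\dots,T$ into consecutive blocks of length $W$, the last possibly shorter. For a given block, let $\lambda$ be $\beta$ times the sum of $e_s^2$ over that block and its predecessor, if any. Then $\beta V_t\le\lambda$ throughout the block, and the values of $\lambda$ sum to at most $2\beta\,OPT_T$. A block with $\lambda=0$ contributes nothing, so assume $\lambda>0$.

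Take a clean time $t$ in the block with $z_t\in Y$. Let $A_i\in\Pi_i$ contain $z_t$, and let $m_i=|\{s\in I_t:z_s\in A_i\}|$. Choose the least $i$ such that

$$m_i4^i>\lambda\,w(A_i,i). \tag{8}$$

This index exists. For large $i$ the weight is zero. For very negative $i$ the weight is a fixed positive multiple of $2^i$, so (8) fails.

By (8), the minimum in Lemma 5 is at most $4\cdot2^i$: use its first term if $w(A_i,i)=1$, and its second term otherwise. Therefore

$$\operatorname{dist}(x_t,M_t)^2\le50\cdot4^i+18\,e^*_{A_i}(t)^2. \tag{9}$$

Charge $4^i$ to the pair $(A_{i-1},i-1)$. At the last time a given pair is charged in this block, all its charging times are in the window and are counted by $m_{i-1}$. Since (8) fails at level $i-1$, the pair's total charge is at most $4\lambda w(A_{i-1},i-1)$. By Lemma 6, all charges in the block sum to at most $64\lambda|Y|$.

Over all blocks, the first terms of (9) thus total at most $6400\beta|Y|\,OPT_T$. Applying (7) to each of the fewer than $2|Y|$ groups bounds the second terms by $144|Y|\,OPT_T$. Adding the three contributions proves the lemma. □

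**Theorem 3.** *Let $1\le\beta\le b\le\infty$. Run Algorithm 1 with a deterministic $\beta$-approximate base expert and*

$$h=\big\lceil\max\{\sqrt W,\ 1152\beta W/b\}\big\rceil .$$

*The resulting batch expert is $b$-approximate. In every dimension, on every stream and for every $T$,*

$$\mathbb E L_T(\mathtt{Swap})\le O(\beta^2\Psi)\,OPT_T ,$$

*where the implied constant is absolute.*

*Proof.* If $k<8h$, the output is $M$, so the expert is $\beta$-approximate. All times are clean, and Lemma 7 bounds the loss.

If $k\ge8h$, then $h\le W$, which forces $b\ge2\beta$. Summing Lemma 3 over $S$ gives

$$\mathbb E\,\Phi_S(C)\le\beta(1+576W/h)\,OPT_S\le b\cdot OPT_S .$$

Lemmas 3, 4 and 7, together with (6), give

$$\mathbb E L_T(\mathtt{Swap})\le\beta\big(6600\cdot8h+580W/h\big)\,OPT_T .$$

Since $W/h\le h$, the factor is $O(\beta\min\{k,h\})$ in both cases. This is $O(\beta^2\Psi)$. □

An exact base solver has $\beta=1$, so Theorem 1 is tight for every $b\ge1$. A deterministic constant-factor algorithm, such as that of Jain and Vazirani [13], gives the same order in polynomial time whenever $b$ is at least its approximation constant. We may replace the base centers by the centroids of their clusters, so that all outputs lie in the convex hull of the window. Taking $b=\infty$ and applying (1) gives the following.

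**Corollary 1.** *There is a polynomial-time batch expert such that Static-Expert OCE, run on any $n$ experts that include it, satisfies*

$$\mathbb E L_T(\mathrm{OCE})\le O\big(\min\{k,\sqrt W\}\big)\,OPT_T+8R^2\log n,$$

*provided the points and the other experts' centers have norm at most $R$.*

## 5 Conclusions and future work

For order-oblivious experts with $k$ centers and a window of length $W\ge3k$, the best replacement for the factor $bW$ of [6] has order $\min\{k,\max\{W/b,\sqrt W\}\}$. Choosing the best of finitely many such experts on the same window gives no further improvement that holds in all dimensions.

Two questions remain. The first is the optimal factor when the number of experts greatly exceeds the dimension. The second is how much can be gained from the averaging step of OCE, by an analysis that does not pass through the loss of the best expert.
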